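# A Short Proof of the Sample Complexity of LTL-Constrained Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the sample complexity theorem of Voloshin, Le, Chaudhuri and Yue for policy optimization under linear temporal logic (LTL) constraints. We give a short proof from one elementary fact: small relative errors in transition probabilities cause small relative errors in expected nonnegative costs, however slowly the chain mixes. The theorem is false as printed. Small examples show that its cost guarantee must be one-sided and that its planner needs a repair. We prove the corrected theorem under the original assumptions and within the original sample bound.

## 1 Introduction

An LTL formula $\varphi$ says what an agent must do, and a cost function ranks the policies that do it. Voloshin et al. [1] ask how many calls to a generative model are needed to learn the best such policy.

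Let $p_\pi$ be the probability that $\pi$ satisfies $\varphi$. Let $V_\pi$ be the expectation of the transient cost plus $\lambda$ times the long-run average cost, counted on satisfying runs only. Let $p^*$ be the largest satisfaction probability, and $V^*$ the best value among policies that attain it. Theorem 5.1 of [1] asserts that after

$$
n=\tilde O\left(\frac1\beta+\frac1{\epsilon_V^2}\left(\frac{|\mathcal S|^2\bar V^4}{c_{\min}^2\epsilon_\varphi^4}+\lambda^2\sum_{i=1}^k\frac{|A_i|^2c_{\max}^2}{(1-\bar\Delta_{A_i})^2}\right)\right) \tag{1}
$$

samples per state-action pair, their algorithm LCP returns, with probability $1-\delta$, a policy with $|p_\pi-p^*|\le\epsilon_\varphi$ and $\|V_\pi-V^*\|_\infty<\epsilon_V$. Here $\beta$ is a lower bound on the nonzero transition probabilities and $\bar V$ is an upper bound on the value. The $A_i$ are the accepting maximal end components (AMECs), and the $\bar\Delta_{A_i}$ are their ergodicity coefficients.

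The proof in [1] treats the recurrent and transient phases separately. It uses perturbation bounds for powers of transition matrices, a perturbed linear system for $\eta$-greedy policies, an adaptive sampling loop, and two stochastic shortest path (SSP) lemmas from [6]. We use one simulation lemma for both phases and prove it by first-step analysis.

Our contributions are the following.

1. We show that no learner can guarantee the lower bound $V_\pi>V^*-\epsilon_V$ with the sample size (1). We also show that LCP can violate the upper bound even when the dynamics are known.
2. We repair the planner and prove $p_\pi\ge p^*-\epsilon_\varphi$ and $V_\pi<V^*+\epsilon_V$ at every state. The whole proof is in Appendix A and uses no result of [1].
3. The proof needs only $\tilde O\big(|\mathcal S|^2\bar V^2/(\beta\epsilon_\varphi^2\epsilon_V^2)\big)$ samples per pair. For the $\bar V$ prescribed in [1], this is at most the middle term of (1).

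## 2 Motivating Examples

Three examples determine what can be proved. In each, a sink has a single self-loop of cost 1.

**Example 1 (Near Tie).** Let $\lambda=1$. The initial state has two actions, each leading to an accepting sink or a rejecting sink. Action $a$ costs 1 and is accepted with probability $1/2$. Action $b$ costs 5 and is accepted with probability $1/2+u$ in one instance and $1/2-u$ in another, where $0<u\le1/6$.

Then $V^*=3+6u$ in the first instance and $V^*=1$ in the second. The two values of any fixed policy differ by at most $12u$, so no policy has $|V_\pi-V^*|<1/2$ in both instances. With $n$ samples per pair, the two laws of the data are within total variation distance $2nu$. The two success probabilities of any learner therefore sum to at most $1+2nu$.

With $\beta=1/3$, the bound (1) does not depend on $u$. Letting $u\to0$ refutes the two-sided guarantee for every $\delta<1/2$. The proof in [1] passes over this case by treating $p_\pi$ and $p^*$ as equal.

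**Example 2 (Paying for Failure).** Action $a$ costs 5 and leads to either sink with probability $1/2$. Action $b$ costs 1 and leads with probability $1/2$ to the rejecting sink. Otherwise it leads to a state from which the accepting sink is reached at cost 6.

Both actions are probability-optimal, with values $(5+\lambda)/2$ and $(7+\lambda)/2$. The SSP solved by LCP also charges costs incurred on rejected runs. With a large failure penalty $K$, it scores $a$ as $5+(\lambda+K)/2$ and $b$ as $4+(\lambda+K)/2$. It thus selects the worse action. We will repair this by weighting each cost by the best probability of eventual acceptance.

**Example 3 (Connected Components).** Let $\lambda=2$, and let $x,y,z$ be accepting states, with $z$ a sink. The moves $x\to y$ and $y\to x$ cost 2, and the move $y\to z$ costs 1. Then $V^*(x)=4$ and $V^*(y)=3$.

A stationary policy that never moves to $z$ has $V_\pi(y)=4$, and any other has $V_\pi(x)\ge5$. So when one AMEC can reach another, a case set aside in the main text of [1], we must either fix the initial distribution or allow memory. We treat both options.

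## 3 Background and Problem Formulation

### 3.1 The Product MDP

As in [1], we work in the product of the environment with a limit-deterministic Büchi automaton for $\varphi$. This is a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, unknown transitions $P$, and known mean costs $c(s,a)\in[0,c_{\max}]$. A run is *accepted* if it visits a given set $\mathcal S^*$ infinitely often. We write $\mathbf 1_\varphi$ for the indicator of this event. The learner may draw independent samples from $P(s,a,\cdot)$ for any pair $(s,a)$.

### 3.2 Problem Formulation

Let $\Pi$ be the set of stationary randomized policies. Under $\pi\in\Pi$, a run enters a recurrent class $R$ at an almost surely finite time $\kappa$. Its long-run average cost is the *gain* $g(R)$ of that class. For $\lambda\ge0$, put

$$
p_\pi(s)=\mathbb E_s^\pi[\mathbf 1_\varphi],\qquad
V_\pi(s)=\mathbb E_s^\pi\Big[\Big(\sum_{t<\kappa}c(s_t,a_t)+\lambda g(R)\Big)\mathbf 1_\varphi\Big].
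$$

This is the objective $(J_\pi+\lambda g_\pi)\,\mathbb P[\pi\models\varphi]$ of [1]. We end the sum before $\kappa$, as the worked example and the planner of [1] do. For a policy with one bit of memory, $\kappa$ and $R$ refer to the chain on state-bit pairs.

The benchmarks are

$$
p^*(s)=\max_{\sigma\in\Pi}p_\sigma(s),\qquad V^*(s)=\inf\{V_\sigma(s):\sigma\in\Pi,\ p_\sigma(s)=p^*(s)\}.
$$

We use an infimum because a minimizer need not exist. The same definitions apply with an initial distribution $d_0$ in place of $s$.

## 4 Approach

### 4.1 End Components

An *end component* is a set of states, each with a nonempty set of actions, that is closed and strongly connected under those actions. It is *accepting* if it meets $\mathcal S^*$. Let $A_1,\dots,A_k$ be the maximal accepting ones, and let $G$ be their union. Let $D$ be the set of states from which $G$ is unreachable. These sets depend only on the support of $P$.

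We use two textbook facts [2, Ch. 10].

- The $A_i$ are disjoint. Every accepting recurrent class of a stationary policy lies, with the actions it uses, in one of them.
- The number $p^*(s)$ is the largest acceptance probability over all history-dependent policies. It equals the largest probability of reaching $G$, which one deterministic stationary policy attains from all states. In particular, $D=\{p^*=0\}$.

### 4.2 High-Level Intuition

Following [1], we charge a large penalty $K$ for rejection and study

$$
U_\pi=V_\pi+K(1-p_\pi).
$$

A cost paid at state $s$ counts toward $V_\pi$ only if the run is later accepted, which has probability at most $p^*(s)$. Hence the SSP with running cost $p^*(s)c(s,a)$ overestimates $U_\pi$, and it is exact for probability-optimal policies. It suffices to solve this SSP.

Its weights, terminal costs and values are all built from expected nonnegative costs of stopped chains. A single lemma therefore controls all the estimation errors.

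### 4.3 Additional Assumptions and Definitions

**Assumption 1.** We know a number $\beta>0$ such that every nonzero entry of $P$ is at least $\beta$.

The second assumption of [1], that $c\ge c_{\min}>0$, is needed only for comparison with (1).

The algorithm takes a parameter $\bar V\ge\max\{\lambda c_{\max},\max_sV^*(s)\}$. This requires no further knowledge. Proposition B.13 of [1] prescribes any $\bar V\ge\bar V_0$, where

$$
\bar V_0=c_{\max}\Big(\lambda+\sum_{j=1}^{|\mathcal S|}\beta^{-j}\Big),
$$

and Corollary 5.2 shows that this choice qualifies. We take $0<\epsilon_\varphi\le1$ and $0<\epsilon_V\le\bar V$, and set $K=2\bar V/\epsilon_\varphi$.

**Plausible models.** Let $\hat P$ be the empirical model after $n\ge2$ samples per pair. Define, entry by entry,

$$
\xi=\frac{\log(4n^2|\mathcal S|^2|\mathcal A|/\delta)}{n-1},\qquad \psi=\sqrt{2\hat P(1-\hat P)\xi}+\tfrac73\xi .
$$

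Let $\mathcal E$ be the event that $|P-\hat P|\le\psi$ in every entry. By the empirical Bernstein inequality [5, Thm. 4], each entry violates this with probability at most $\delta/(n^2|\mathcal S|^2|\mathcal A|)$. Hence $\mathbb P[\mathcal E]\ge1-\delta$.

A model $P'$ is *plausible* if it has the support of $\hat P$ and $|P'-\hat P|\le\psi$. This includes $\hat P$ and the optimistic models of [1].

For nonnegative numbers, write $x\approx_\theta y$ if $e^{-\theta}y\le x\le e^\theta y$. For arrays the relation is entrywise.

**Lemma 4.1 (Relative Accuracy).** *Let $0<\theta\le1$ and $\xi\le\beta\theta^2/100$. Under $\mathcal E$ and Assumption 1, every plausible $P'$ satisfies $P'\approx_\theta P$. In particular, it has the support of $P$.*

**Plans.** A *plan* is a pair $(\mu,B)$ with $\mu\in\Pi$ and $B\subseteq G$. It follows $\mu$ until the hitting time $\tau$ of $B\cup D$. It is *proper from $s$* if $\tau<\infty$ almost surely from $s$, a property that depends only on the support of the model. For a model $P'$ and nonnegative functions $w$ and $y$, its cost is

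$$
W_{\mu,B}(P',w,y)(s)=\mathbb E_s^{P',\mu}\Big[\sum_{t<\tau}w(s_t)c(s_t,a_t)+\lambda y(s_\tau)\mathbf 1_{s_\tau\in B}+K\mathbf 1_{s_\tau\in D}\Big].
$$

**Lemma 4.2 (Simulation).** *Let $P'\approx_\theta P$ and $\gamma=2|\mathcal S|\theta$.*

*(a) For every plan proper from $s$, we have $W_{\mu,B}(P',w,y)(s)\approx_\gamma W_{\mu,B}(P,w,y)(s)$.*

*(b) The largest probability $q$ of reaching $G$ in $P'$ satisfies $q\approx_\gamma p^*$.*

*(c) Every recurrent class $R$ of every stationary policy satisfies $g^{P'}(R)\approx_{2\gamma}g^P(R)$.*

### 4.4 Main Algorithm: LCP with Weighted Costs

Fix $\zeta>0$ with $\lambda\zeta\le\epsilon_V/8$. Each step may use its own plausible model, and $\hat P$ will do for all of them.

> **Algorithm 1**
>
> 1. **FindAMEC.** Draw $n$ samples per pair. Compute $A_1,\dots,A_k$ and $D$ from the support of $\hat P$.
> 2. **PlanRecurrent.** For each $i$, in a plausible model $P_i$, find a policy $\pi_i$ whose support is all the actions of $A_i$, and a number $\hat g_i$, such that every recurrent class $R$ inside $A_i$ satisfies
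> $$g^{P_i}(\pi_i)\le\hat g_i\le g^{P_i}(R)+\zeta. \tag{2}$$
> Set $\hat g=\hat g_i$ on $A_i$.
> 3. **Weights.** In a plausible model, compute the largest probability $q$ of reaching $G$.
> 4. **PlanTransient.** In a plausible model $\tilde P$, find a deterministic plan $(\mu,B)$ that is proper from every state. At each $s$, its cost $W_{\mu,B}(\tilde P,q,\hat g)(s)$ must be within $\epsilon_V/8$ of the minimum over plans proper from $s$.
> 5. **Return** the policy $\pi$ that follows $\mu$ until it meets $B$, say in $A_i$, and follows $\pi_i$ from then on.

The substantive changes to LCP are the weights $q$ (Example 2) and the freedom to choose $B$ (Example 3). We also sample in one batch, double the penalty, and charge it on $D$ instead of capping the values.

**Implementing Step 2.** An AMEC is a communicating MDP. Value iteration with the aperiodicity transformation [3, Chs. 8–9] therefore yields a vector $v$ and a number $b$ such that the residuals $\ell(s,a)=c(s,a)+P_i(s,a,\cdot)v-v(s)$ satisfy

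$$
b\le\min_a\ell(s,a)\le b+\zeta/2\qquad(s\in A_i).
$$

Here $a$ ranges over the actions of $A_i$. Let $\pi_i$ play uniformly with probability $\eta>0$ and minimize $\ell$ otherwise, where $\eta(\max\ell-b)\le\zeta/2$.

The gain of a recurrent class is the stationary average of $\ell$, because the terms in $v$ cancel. So every gain is at least $b$, and the gain of $\pi_i$ is at most $b+\zeta$. Thus (2) holds with $\hat g_i=b+\zeta$.

**Implementing Step 4.** This is an SSP in which stopping is an extra action on $G$. Following shortest paths to $B=G$ gives a proper plan. When running costs are positive, some deterministic proper plan is optimal from every state [4]. If some costs vanish, add a positive constant to all of them and let it tend to zero. One of the finitely many deterministic plans is optimal along a subsequence, and hence is optimal among proper plans in the limit.

Suppose no AMEC can reach another. A run in $A_i$ can then stop only in $A_i$, at cost $\lambda\hat g_i$, or in $D$, at cost $K\ge\lambda(c_{\max}+\zeta)\ge\lambda\hat g_i$. Stopping at once is optimal, so we take $B=G$ and obtain $\pi\in\Pi$. In general, $\pi$ uses one bit to record whether it has met $B$.

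**Relating plans to policies.** For the returned policy, let $y_\pi=g^P(\pi_i)$ on $A_i$. For $\sigma\in\Pi$, let $B_\sigma\subseteq G$ be the union of its accepting recurrent classes, and let $y_\sigma=g^P(R)$ on each such class $R$.

**Lemma 4.3 (Weighting).** *Suppose $\hat P$ has the support of $P$.*

*(a) The returned policy satisfies $U_\pi\le W_{\mu,B}(P,p^*,y_\pi)$ at every state.*

*(b) If $\sigma\in\Pi$ and $p_\sigma(s)=p^*(s)$, then $(\sigma,B_\sigma)$ is proper from $s$ and $U_\sigma(s)=W_{\sigma,B_\sigma}(P,p^*,y_\sigma)(s)$.*

## 5 End-To-End Guarantees

**Theorem 5.1 (Sample Complexity).** *Let Assumption 1 hold, and let $\xi\le\beta\big(\epsilon_V/(1000|\mathcal S|K)\big)^2$. This requires*

$$
n=\tilde O\left(\frac{|\mathcal S|^2\bar V^2}{\beta\,\epsilon_\varphi^2\,\epsilon_V^2}\right) \tag{3}
$$

*samples per state-action pair. Under $\mathcal E$, and so with probability at least $1-\delta$, the policy returned by Algorithm 1 satisfies, at every state $s$,*

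$$
(i)\ \ |p_\pi(s)-p^*(s)|\le\epsilon_\varphi,\qquad (ii)\ \ V_\pi(s)<V^*(s)+\epsilon_V .
$$

*The policy is stationary if no AMEC can reach another, and otherwise uses at most one bit of memory.*

**Corollary 5.2 (The Original Bound).** *Every $\bar V\ge\bar V_0$ is a valid parameter. With such a $\bar V$ and $c_{\min}>0$, the sample size (1) suffices in Theorem 5.1.*

**Corollary 5.3 (Two-Sided Form).** *In the setting of Theorem 5.1, if $\pi$ is stationary and $p_\pi=p^*$, then $\|V_\pi-V^*\|_\infty<\epsilon_V$. For each fixed MDP, the equality $p_\pi=p^*$ holds once $\epsilon_\varphi$ is small enough.*

Appendix B covers two variants discussed in the appendix of [1]. The first returns a stationary policy for a given $d_0$ when AMECs are connected. The second recovers (1) when $\bar V_0$ is replaced by an instance-dependent bound on hitting costs.

## 6 Related Work

**Learning under LTL constraints.** The problem, the three-phase planner, the $\eta$-greedy step and the penalty of order $\bar V/\epsilon_\varphi$ come from [1]. We know of no other proof of its theorem. The closest work in method is that of Křetínský, Pérez and Raskin [11]. They combine a minimum transition probability with the robustness bounds of [9, 10] to learn mean payoff under sure or almost-sure parity constraints. Their support is known and their objective has no transient cost. Perez, Somenzi and Trivedi [16] give a PAC bound for the satisfaction probability alone.

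**Relative perturbation bounds.** The phenomenon behind Lemma 4.2 is classical and follows from the tree formulas of Freidlin and Wentzell [18]. Versions are due to O'Cinneide [7] for stationary distributions, to Alfa, Xue and Ye [8] for inverses of M-matrices, and to Solan [9] and Chatterjee [10] for games. To our knowledge, the device of changing one row at a time goes back to [7]. We include a full proof but claim no novelty for the lemma.

**Planning with dead ends.** Kolobov, Mausam and Weld [12] and Teichteil-Königsbuch [13] minimize conditional cost among probability-optimal policies in a known model. Multiplying the optimality equation of [12, Thm. 5] by $p^*(s)$ produces our weights. That equation is restricted to exactly probability-optimal actions, which samples cannot identify. Lemma 4.3 lets us drop the restriction. The difference between charging all runs and charging only successful ones is studied in [14]. Using one bit to commit to an end component is standard [15].

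## 7 Discussion

Measuring model error in relative terms removes mixing coefficients and the minimum cost from the analysis. What remains is one chain of inequalities.

Our theorem differs from the printed one in ways that Section 2 shows to be necessary: the policy may be cheaper than $V^*$, and the planner is modified. We recover (1) for the $\bar V$ prescribed in [1] and for a $\bar V$ based on hitting costs. If $\bar V$ is below $c_{\min}\epsilon_\varphi/\sqrt\beta$ and is known only to bound costs on accepted runs, we prove (3) but do not claim (1).

## A Analysis: Statements with Proof

### A.1 Sample Complexity Guarantee

**Proof of Theorem 5.1.** Put $\theta=\epsilon_V/(100|\mathcal S|K)$, so that $\gamma=\epsilon_V/(50K)$. By Lemma 4.1, Step 1 finds the true $A_i$ and $D$, and Lemma 4.2 applies to every model the algorithm uses.

Fix $s$ and any $\sigma\in\Pi$ with $p_\sigma(s)=p^*(s)$. Lemma 4.2(b), (c) and (2) give

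$$
q\approx_\gamma p^*,\qquad y_\pi\le e^{2\gamma}\hat g\ \text{ on }B,\qquad \hat g\le e^{2\gamma}y_\sigma+\zeta\ \text{ on }B_\sigma. \tag{4}
$$

Every term of $W$ is nonnegative. So exchanging weights and terminal costs by (4) costs a factor of at most $e^{2\gamma}$, plus $\lambda\zeta$ for the last inequality. Exchanging the model costs a factor of at most $e^\gamma$. At the state $s$,

$$
\begin{aligned}
U_\pi&\le W_{\mu,B}(P,p^*,y_\pi)&&\text{Lemma 4.3(a)}\\
&\le e^{3\gamma}\,W_{\mu,B}(\tilde P,q,\hat g)&&\text{(4), Lemma 4.2(a)}\\
&\le e^{3\gamma}\big(W_{\sigma,B_\sigma}(\tilde P,q,\hat g)+\epsilon_V/8\big)&&\text{Step 4}\\
&\le e^{3\gamma}\big(e^{3\gamma}W_{\sigma,B_\sigma}(P,p^*,y_\sigma)+\epsilon_V/4\big)&&\text{(4), Lemma 4.2(a)}\\
&=e^{6\gamma}U_\sigma+e^{3\gamma}\epsilon_V/4&&\text{Lemma 4.3(b).}
\end{aligned}
$$

The infimum of $U_\sigma$ over such $\sigma$ is $U^*=V^*+K(1-p^*)\le2K$. Since $\gamma\le1/100$, we have $(e^{6\gamma}-1)U^*\le24\gamma K<\epsilon_V/2$ and $e^{3\gamma}<2$. Hence $U_\pi<U^*+\epsilon_V$, that is,

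$$
(V_\pi-V^*)+K(p^*-p_\pi)<\epsilon_V. \tag{5}
$$

As $p_\pi\le p^*$, this gives (ii). As $V_\pi\ge0$, it gives $p^*-p_\pi<(\bar V+\epsilon_V)/K\le\epsilon_\varphi$, which is (i). The claim about memory was shown in Section 4.4. ∎

**Proof of Corollary 5.2.** Let $\sigma$ maximize the probability of reaching $G$ deterministically outside $G$, and play the actions of each AMEC uniformly inside it. Then $p_\sigma=p^*$, and all transient states lie outside $G$.

Order the transient states by their distance to the recurrent states. The $j$th is at distance at most $j$. On each visit to it, the chain follows a shortest path to a recurrent state with probability at least $\beta^j$, and then never returns. So it is visited at most $\beta^{-j}$ times in expectation. This gives $V^*\le V_\sigma\le\bar V_0$, from any state or initial distribution.

Finally, $\bar V/c_{\min}\ge1/\beta\ge1$, so $1/\beta\le\bar V^2/(c_{\min}^2\epsilon_\varphi^2)$. Thus (3) is at most the middle term of (1). ∎

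**Proof of Corollary 5.3.** If $\pi\in\Pi$ and $p_\pi=p^*$, then $V_\pi\ge V^*$ by definition, and (ii) supplies the other side. Moreover, $p_\pi(s)$ is the probability that one of finitely many deterministic plans stops in its set $B$. Once $\epsilon_\varphi$ is below every positive gap between $p^*(s)$ and these probabilities, (i) forces $p_\pi=p^*$. ∎

### A.2 Relative Accuracy

**Proof of Lemma 4.1.** Let $x,\hat x,x'$ be corresponding entries of $P,\hat P,P'$. If $x=0$, the transition is never sampled, so $\hat x=x'=0$.

Otherwise $x\ge\beta$, so $\xi\le u^2x$ with $u=\theta/10$. Using $\sqrt{2\hat xx}\le\hat x+x/2$ and $\hat x\le x+\psi$, we get

$$
\psi\le u\big(\tfrac32x+\psi\big)+\tfrac73u^2x .
$$

Since $u\le1/10$, this gives $\psi\le2ux$. Hence $|x'-x|\le2\psi\le\theta x/2$, which implies $x'\approx_\theta x$ for $\theta\le1$. ∎

### A.3 Simulation

**Proof of Lemma 4.2.** Consider a finite chain $Q$, stopped on hitting a set that it reaches almost surely from every state. Suppose at most $|\mathcal S|$ states lie outside that set. For $r\ge0$, let $f(x)=\mathbb E_x\sum_{t\le\tau}r(x_t)$, where $\tau$ is the stopping time. Define $f'$ in the same way for a chain $Q'$. We claim that

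$$
Q'\approx_\theta Q\quad\Longrightarrow\quad f'\approx_\gamma f. \tag{6}
$$

First suppose that $Q$ and $Q'$ differ only in the row of one non-stopping state $z$. Starting from $x$, let $h(x)$ be the probability of visiting $z$ before stopping. Let $\alpha(x)$ be the expected cost collected strictly before that visit, counting the whole cost if there is no visit. Thus $h(z)=1$ and $\alpha(z)=0$. Neither $h$ nor $\alpha$ depends on row $z$.

The strong Markov property gives the first identity below. Substituting it into $f(z)=r(z)+\sum_xQ(z,x)f(x)$ gives the second:

$$
f(x)=\alpha(x)+h(x)f(z),\qquad f(z)=\frac{r(z)+\sum_xQ(z,x)\alpha(x)}{\sum_xQ(z,x)(1-h(x))}.
$$

The denominator is positive because the chain stops. All terms are nonnegative, so replacing $Q$ by $Q'$ changes the numerator and the denominator by factors in $[e^{-\theta},e^\theta]$. Hence $f'(z)\approx_{2\theta}f(z)$, and the first identity gives $f'\approx_{2\theta}f$.

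In general, replace the rows one at a time. Every intermediate chain has the same support and so also stops. This proves (6).

For any stationary policy, the chains induced in $P'$ and $P$ are related by $\approx_\theta$. The three parts now follow.

(a) Apply (6) on the states reachable from $s$ under the plan. Take $r$ to be the expected weighted running cost outside $B\cup D$, and the terminal cost on $B\cup D$.

(b) Fix a stationary policy. Stop on $G$ and on the states from which this policy cannot reach $G$, and take $r=\mathbf 1_G$. Apply (6) and maximize over policies.

(c) Fix $z\in R$ and redirect all transitions into $z$ to a new stopping state of cost 0. By the renewal-reward theorem, the gain is the expected cost of this excursion from $z$ divided by its expected length. Apply (6) to both. ∎

### A.4 Weighting

**Proof of Lemma 4.3.** For any policy started at $s$, let

$$
M_t=\mathbb E[\mathbf 1_\varphi\mid s_0,a_0,\dots,s_t,a_t].
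$$

Acceptance does not depend on a finite prefix, so $M_t\le p^*(s_t)$. Also $\mathbb E\,p^*(s_t)\le p^*(s)$, since one may switch to an optimal policy at time $t$.

For $\sigma$ as in (b), we have $\mathbb EM_t=p^*(s)$, which forces $M_t=p^*(s_t)$ almost surely. In a non-accepting recurrent class $M_t=0$, so every such class reachable from $s$ lies in $D$. Hence $(\sigma,B_\sigma)$ is proper from $s$.

Now take either $\pi$ or $\sigma$, with its own set $B$ and gains $y$. Almost surely, the run is accepted exactly when $s_\tau\in B$. In that case $\kappa=\tau$ and the gain is $y(s_\tau)$. For $\pi$, this holds because the plan is proper and $\pi_i$ is irreducible on $A_i$. The event $\{t<\tau\}$ is determined by the history at time $t$, so

$$
U(s)=\mathbb E\Big[\sum_{t<\tau}M_t\,c(s_t,a_t)+\lambda y(s_\tau)\mathbf 1_{s_\tau\in B}+K\mathbf 1_{s_\tau\in D}\Big].
$$

Use $M_t\le p^*(s_t)$ for (a), and $M_t=p^*(s_t)$ for (b). ∎

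## B Additional Algorithms and Bounds

Neither result below is used in Appendix A.

### B.1 Stationary Policies with Connected AMECs

Fix $d_0$, and suppose also that $\bar V\ge V^*(d_0)$, as holds for $\bar V_0$. The appendix of [1] enumerates subsets of AMECs. We enumerate families of pairwise disjoint accepting end components instead.

For each family, run Step 2 on its members. Then run Step 4, in one fixed model $\tilde P$, with $B$ equal to their union, minimizing over plans proper from $d_0$. Discard the family if it has no such plan. Return the candidate with the smallest cost $W$ at $d_0$.

**Proposition B.1.** *This policy is stationary. Under the hypotheses of Theorem 5.1, it satisfies (i) and (ii) at $d_0$.*

*Proof.* The policy plays the output of Step 2 on each chosen component and plays $\mu$ elsewhere, so it is stationary. The proof of Lemma 4.3 holds with $d_0$ in place of $s$.

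Let $\sigma$ be probability-optimal from $d_0$. Its accepting recurrent classes form one of the enumerated families, and $(\sigma,B_\sigma)$ is an admissible plan for that family. So the chain of inequalities in Appendix A.1 holds at $d_0$, and (5) follows. ∎

### B.2 An Instance-Dependent Choice of $\bar V$

A remark in [1] suggests replacing $\bar V_0$ by a bound derived from hitting times. The same chain of inequalities handles this choice, with additive errors in place of relative ones. As in the main text of [1], let $\bar\Delta_{A_i}<1$ bound the coefficient $\frac12\max_{x,x'}\|Q(x,\cdot)-Q(x',\cdot)\|_1$ for the true chain $Q$ of each $\eta$-greedy policy on $A_i$.

**Proposition B.2.** *Let Assumption 1 hold and let $c\ge c_{\min}>0$. Suppose that*

$$
\bar V\ge\lambda c_{\max}+\mathbb E_s^{P,\mu}\sum_{t<\tau}c(s_t,a_t)
$$

*for all $s$ and all deterministic plans proper from every state. If no AMEC can reach another, this is required only for $B=G$. Let Step 2 be optimistic, as in [1], so that each row $P_i(s,a,\cdot)$ minimizes $P'(s,a,\cdot)v$ over plausible $P'$. Then the conclusions of Theorem 5.1 hold with the sample size (1).*

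*Proof.* Work under $\mathcal E$ and take $\xi\le\beta/100$. By Lemma 4.1 the supports agree, so $P$ is plausible. Put $\bar\psi=\sqrt{\xi/2}+7\xi/3$. Plausible rows are within $\ell_1$ distance $\rho=2|\mathcal S|\bar\psi$ of the true rows, and within $\rho_i=2|A_i|\bar\psi$ inside $A_i$. Put $H=\bar V/c_{\min}$ and assume $H\rho\le1/2$.

*Stopped chains.* Let $f$ and $f'$ be the expected costs of one of the stated plans under $P$ and under a plausible $P'$. Subtracting their evaluation equations gives

$$
f-f'=\mathbb E^{P,\mu}\sum_{t<\tau}\big((P_\mu-P'_\mu)f'\big)(s_t).
$$

Since $\mathbb E^{P,\mu}\tau\le H$, we get $\|f-f'\|_\infty\le H\rho\|f'\|_\infty\le2H\rho\|f\|_\infty$.

In either model, an optimal deterministic policy for reaching $G$ gives a proper plan with $B=G$. Hence $\|q-p^*\|_\infty\le H\rho$. For the stated plans, exchanging $p^*$ and $q$ under $P$ therefore changes $W$ by at most $\bar VH\rho\le KH\rho$. Since $W(P,q,\hat g)\le2K$, exchanging $P$ and $\tilde P$ changes it by at most $4KH\rho$.

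*Gains.* Let $Q,Q'$ be the chains of $\pi_i$ under $P,P_i$, with stationary distributions $\nu,\nu'$. The identity $\nu-\nu'=(\nu-\nu')Q+\nu'(Q-Q')$ gives Seneta's bound [17], namely $\|\nu-\nu'\|_1\le\rho_i/(1-\bar\Delta_{A_i})$. Thus

$$
\lambda y_\pi\le\lambda\hat g+\Gamma,\qquad \Gamma=\lambda c_{\max}\max_i\frac{\rho_i}{1-\bar\Delta_{A_i}}.
$$

By optimism, the residuals $\ell$ computed with $P$ are at least $b$. So $\hat g\le y^*+\zeta$, where $y^*$ is the least true gain in each AMEC.

*Conclusion.* Let $(\mu^\circ,B^\circ)$ be a deterministic plan optimal for $W(P,p^*,y^*)$. If no AMEC can reach another, take $B^\circ=G$, as in Section 4.4. Its cost is at most $U^*$ by Lemma 4.3(b). Using it in place of $(\sigma,B_\sigma)$ in Appendix A.1 gives

$$
U_\pi\le U^*+\epsilon_V/4+10KH\rho+\Gamma .
$$

Since $\bar\psi=\tilde O(n^{-1/2})$, the three terms of (1) ensure, in order, that $\xi\le\beta/100$, that $10KH\rho\le\epsilon_V/4$, and that $\Gamma\le\epsilon_V/4$. The second condition implies $H\rho\le1/2$. Hence (5) holds, and (i) and (ii) follow as before. ∎
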